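# Approximations independent of network size for minimum-power k-connectivity in disk and induced-minor-free networks

Claude

*Autonomous unpublished manuscript*

**Abstract** When each node of a wireless network has its own cost for each power level, greedy covering methods give approximation ratios that grow logarithmically with the number of nodes. We remove this dependence for fault-tolerant connectivity with directed links, provided that the transmission ranges are disks in the plane or that their incidence graph excludes a fixed induced minor. The costs are arbitrary nondecreasing functions of the range. For the problem of providing $k$ internally disjoint paths from a root to every node, we give a randomized polynomial-time algorithm with expected ratio $O(k\log 2k)$. The ratio improves to $O(\log^2 2k)$ if each node can only be switched on or off. For every fixed $k$, this yields constant ratios for strong $k$-connectivity and maximum-life power scheduling in such networks, and for weighted $k$-connected $k$-dominating sets in disk graphs with arbitrary radii.

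**Keywords** Power assignment · Submodular cost · Rooted connectivity · Induced minors

## 1 Introduction

Let $V$ be a set of $n$ nodes with a root $r$. Each node has a linearly ordered list of power *levels*. A level $D$ has an owner $o(D)$, a set $R(D)\subseteq V$ of nodes that it *reaches*, and a cost $c(D)\ge 0$. We require $o(D)\in R(D)$. Along each list, both the reached set and the cost are nondecreasing. The lowest level is *idle*: it costs nothing and reaches only its owner.

An *assignment* selects one level per node and pays the sum of their costs. Its digraph has an arc $uv$ whenever the level of $u$ reaches $v\ne u$. The problem *Min-Power Rooted $k$-Connectivity* asks for a cheapest assignment whose digraph has $k$ internally node-disjoint paths from $r$ to every other node. We assume that one exists and denote its cost by $opt$.

In a *disk instance*, the nodes are points of the plane. Each node $v$ has a reception radius $a(v)\ge0$, each non-idle level has a radius $\mathrm{rad}(D)\ge 0$, and

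$$R(D)=\{v:\ \|o(D)-v\|\le \mathrm{rad}(D)+a(v)\}.$$

The usual range assignment model has $a\equiv0$. No relation between cost and radius is assumed beyond monotonicity.

Our proofs use only one combinatorial property of disks. The *incidence graph* joins each non-idle level to the nodes that it reaches. A *model* of a simple graph $F$ maps the vertices of $F$ to vertices of the incidence graph. It maps each edge of $F$ to a connected subgraph that has at least one edge and contains the images of both ends. Edges of $F$ with no common end must receive subgraphs that are disjoint and have no edge between them. This is essentially the near-induced minor model of Korhonen and Lokshtanov [16].

For a positive integer $d$, an instance is *$d$-sparse* if every graph $F$ with a model has at most $d|V(F)|$ edges. The network itself may be dense. Disk instances are 3-sparse, and excluding any fixed induced minor from the incidence graph bounds $d$ (Proposition 2.2). Constants hidden by $O(\cdot)$ depend only on $d$.

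Power is a submodular cost on arcs. Wan, Du, Pardalos and Wu [22] measured the nonlinearity of such costs by a curvature. By grouping edges into stars, they made the curvature constant and obtained a greedy $2H(\Delta)$-approximation for the min-power spanning tree, where $\Delta$ is the maximum degree and $H$ is the harmonic function. Their application comes from maximum-life scheduling, where dual prices make the costs node-dependent even if all radios are identical.

For general costs, Calinescu et al. [3] gave $O(\log n)$ ratios for broadcast, strong connectivity and their scheduling versions. Nutov [18] gave $O(k\log n)$ for edge-disjoint paths. The algorithm of Chan et al. [4] gives $O(\log 2k\cdot\log n)$ when each node has one non-idle level. Ratios independent of $n$ are known for symmetric power requirements [15], for weighted backbones in unit disk graphs [12, 19], and for quasi-bipartite directed Steiner tree in minor-free graphs [11]. Without a connectivity requirement, quasi-uniform sampling gives constant ratios for weighted covering by disks [1, 5, 21]. We know of no published bound independent of $n$ for rooted $k$-connectivity with arbitrary radii and costs.

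Our algorithm is outlined in Table 1. It first buys a sample of levels, after which little is lost by treating the cost as linear. We make three contributions:

1. An expected $O(k\log 2k)$-approximation for Min-Power Rooted $k$-Connectivity on $d$-sparse instances.
2. An expected $O(\log^2 2k)$-approximation on $d$-sparse instances with one non-idle level per node.
3. Applications to strong $k$-connectivity, maximum-life scheduling and fault-tolerant backbones.

**Table 1** The algorithm for a fixed level of the root

| Algorithm RSC |
|---|
| Compute an optimal solution $x^*$ of the relaxation (1). |
| Give every other node its highest level of cost zero. |
| For $\ell=0,\dots,k-1$, set $x\leftarrow x^*/(k-\ell)$ and do the following: |
| &emsp;*Round:* buy the levels on which $x$ is large. |
| &emsp;*Sample:* buy the levels left by repeated random halving of $x$. |
| &emsp;*Connect:* reach connectivity $\ell+1$, paying separately for each new arc. |
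| Output the highest level bought at each node. |

## 2 Adjustable power

This section proves the main theorem and then applies it to networks in the plane.

**Theorem 2.1** *Fix $d$. On $d$-sparse instances of Min-Power Rooted $k$-Connectivity, a randomized polynomial-time algorithm always returns a feasible assignment, of expected cost $O(k\log 2k)\cdot opt$.*

*Proof* We try every level of the root, so assume that it has its optimal level, which reaches the set $R_0$. At the loss of a factor 2, assume that every positive cost belongs to $\{2,4,8,\dots\}$. Put $U=V\setminus\{r\}$. A level *enters* $Z\subseteq U$ if it reaches a node of $Z$ and its owner is outside $Z$. From now on, levels are those of nodes in $U$.

For a digraph and a set $Z\subseteq U$, let $\Gamma(Z)$ be the set of nodes of $U\setminus Z$ with an arc into $Z$. Put

$$Z^+=Z\cup\Gamma(Z),\qquad \kappa(Z)=|Z^+|-|Z|+|Z\cap R_0|.$$

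By Menger's theorem, the requirement is that $\kappa(Z)\ge k$ for every nonempty $Z$. Hence the following program is a relaxation:

$$\min\Big\{c(x):\ \sum_{D\text{ enters }Z}x_D\ge k-|Z\cap R_0|\ \ (\emptyset\ne Z\subseteq U),\ \ \sum_{o(D)=u}x_D\le1\ \ (u\in U),\ \ x\ge0\Big\}.\tag{1}$$

Here $c(x)=\sum_D c(D)x_D$. The constraints can be separated by minimum cuts. Let $x^*$ be an optimal solution.

We increase the connectivity one unit at a time, as in [14]. Suppose that $\kappa\ge\ell$ on nonempty sets, and call a nonempty set *tight* if $\kappa(Z)=\ell$. Since $\kappa$ is submodular, the union and intersection of two intersecting tight sets are tight. If $Z$ stays tight when arcs are added, then $Z^+$ does not change.

Put $x=x^*/(k-\ell)$, and call the sum of $x$ over a set of levels its *mass*. The nodes of $\Gamma(Z)$ contribute at most $|\Gamma(Z)|$ to the constraint for $Z$ in (1). So for tight $Z$, the levels that reach $Z$ and have owners outside $Z^+$ have mass at least 1.

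We use the parameters

$$K=128d,\qquad \varepsilon=\frac1{4K^2},\qquad \delta_i=\frac{2^{-i/4}}4,\qquad C=\prod_{i\ge1}\frac{1+2^{-i}}{1-2\delta_i}<\infty,\qquad b=16k,\qquad \mu=\frac{\varepsilon}{2Cb}.$$

The step *Round* treats each node whose levels have mass at least $\mu$. It buys the highest level that, together with the levels above it, has mass at least $\mu$. This costs at most $c(x)/\mu=O(b)c(x)$ in total. It then sets $x_D=0$ for every level that is not above the current level of its owner. An erased level that reaches $Z$ has its owner in $Z^+$. Therefore the following hold, and they persist when further arcs are added:

- (P1) The levels entering any tight set have mass at least 1.
- (P2) The levels of any node have mass at most $\mu$.
- (P3) For tight $Z$, fewer than $b$ nodes of $\Gamma(Z)$ own positive mass. In particular, they own mass at most $b\mu\le1/32$ in total.

A *scale* is a number $\tau\in\{1,2,4,\dots\}$. At scale $\tau$, a level is *cheap* if $c(D)\le\tau$ and *expensive* otherwise. Let $x^{>\tau}$ be the mass of all expensive levels, so that $\sum_\tau\tau x^{>\tau}\le c(x)$. Let $\mathrm{in}_\tau(Z)$ be the mass of the cheap levels entering $Z$. This is a coverage function minus a modular function, so it is submodular.

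A tight set is *$\tau$-deficient* if $\mathrm{in}_\tau(Z)<1/4$. Let $g(\tau)$ be the largest number of pairwise disjoint $\tau$-deficient sets. By (P1), it is zero once $\tau$ reaches the largest cost, and the algorithm ignores larger scales. The quantity

$$\Lambda=\sum_\tau \tau\,g(\tau)$$

plays the role of the curvature in [22]. We make two claims.

1. If $b\ge16\ln 2k$ and (P1)–(P3) hold, we can buy levels of expected cost $O(b)c(x)$, after which $\mathbb E[\Lambda]=O(k+b)c(x)$.
2. If (P1)–(P3) hold, we can eliminate all tight sets at cost at most $32c(x)+16\Lambda$.

Given the claims, iteration $\ell$ has expected cost $O(k)c(x^*)/(k-\ell)$. Summing over $\ell$ proves the theorem. Steps 1–5 prove the first claim, and Steps 6–7 prove the second.

**Step 1: legs.** There may be exponentially many deficient sets. We construct a polynomial family of connected sets that represents all of them.

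Fix a node $u$ that lies in a tight set. Call an ordered pair $(v',v)$ *free* if every tight set containing $u$ and $v$ also contains $v'$. Build a network with an arc of infinite capacity for each free pair. For each level $D$, add a vertex $D$, an arc from $o(D)$ to $D$ of capacity $x_D$, and arcs of infinite capacity from $D$ to $R(D)$.

Let $Z$ be the set of nodes on the sink side of a finite $r$–$u$ cut. Each $v\in Z$ shares a tight set with $u$, since otherwise $(r,v)$ is free. The smallest such set lies in $Z$. Thus $Z$ is a union of tight sets containing $u$, so it is tight. By (P1), the cut has capacity at least 1. Decomposing a unit flow gives a distribution $f_u$ on polynomially many $r$–$u$ paths, which uses each level $D$ with probability at most $x_D$.

Fix a scale $\tau$. The *stretch* of a path $\pi$ is its longest final segment that starts at a node and contains no expensive level. If the nodes of the stretch lie in a tight set, the smallest such set is the *leg* of $\pi$. The stretch is then preceded by an expensive level, the *feeder*, which reaches the leg. No free pair enters a tight set containing $u$. Hence, for every such set $Z$,

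$$\Pr_{\pi\sim f_u}[\text{the leg exists and lies in }Z]\ge1-\mathrm{in}_\tau(Z).\tag{2}$$

Every leg $L$ is connected in the following sense. Take the current arcs inside $L$. For each level on the stretch, add the arc from its owner to the next node of the path. Let $Y$ be the set of nodes of $L$ that can reach $u$ by these arcs. Then $\Gamma(Y)\subseteq\Gamma(L)$, so $Y$ is tight. No step of the stretch passes from outside $Y$ into $Y$, so $Y$ contains the stretch. Therefore $Y=L$.

Fix a spanning tree of $L$ made of these arcs, and call the levels that supply its arcs *connectors*. Each connector is a current level or a cheap level on $\pi$, and its owner is an end of the arc.

A set of nodes is *heavy* if the expensive levels reaching it have mass at least $\varepsilon$, and *light* otherwise. A tight set $Z$ is *thin* if it contains a node $u$ for which, with probability at least $1/8$, the leg exists, is light, and lies in $Z$.

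**Step 2: thin sets are few.** We show that pairwise disjoint $\tau$-deficient thin sets $Z_1,\dots,Z_m$ satisfy

$$m=O(k)\,x^{>\tau}.\tag{3}$$

Let $u_j$ witness that $Z_j$ is thin, and consider only its paths with light legs inside $Z_j$. Form a set $S$ by taking each expensive level $D$ independently with probability $Kx_D\le1$. For each $D\in S$ and each $j$, independently pick at most one path of $u_j$ with feeder $D$, choosing $\pi$ with probability $f_{u_j}(\pi)/x_D$. Overall, $\pi$ is picked with probability $Kf_{u_j}(\pi)$.

The number of paths picked for $j$ is a sum of independent indicators, with mean between $K/8=16d$ and $K$. By Chebyshev's inequality, it is below $2d$ with probability at most $1/4$. The expected number of its picked legs that are reached by a member of $S$ other than the feeder is at most $K^2\varepsilon=1/4$. Call $j$ *good* if it has at least $2d$ picked paths and no such leg. This has probability at least $1/2$.

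Say that $j'\ne j$ *disturbs* $j$ if a connector of a picked leg of $j'$ enters $Z_j$. Current levels account for fewer than $k$ such indices, because their owners lie in $\Gamma(Z_j)$. A cheap level $D$ has its owner in at most one $Z_{j'}$, so it is on a picked stretch with probability at most $Kx_D$. Hence $j$ has at most $k+K$ disturbers in expectation.

Retain each index independently with probability $p=1/(4k+4K)$. Call $j$ a *survivor* if it is retained, is good, and has no retained disturber. This has probability at least $p/4$.

Join each survivor to the feeders of its picked paths. This bipartite graph has a model: map $j$ to $u_j$, and map each edge to its feeder, leg and connectors. For two edges with no common end, the legs are disjoint, and no level used by one reaches the leg of the other. If there are $m'$ survivors, sparsity gives $2dm'\le d(m'+|S|)$, so $m'\le|S|$. Taking expectations gives $pm/4\le Kx^{>\tau}$, which proves (3).

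**Step 3: threads.** For each scale $\tau$, choose a coordinatewise minimal vector $s_\tau\ge0$ on $U$ such that

$$s_\tau(Z)+\mathrm{in}_\tau(Z)\ge\tfrac12\qquad\text{for every tight }Z.$$

This device comes from connectivity augmentation [8]. By submodularity, the union of two intersecting sets that attain equality also attains equality. Call the maximal such sets the *homes* of scale $\tau$. They are disjoint, and by minimality they cover the support of $s_\tau$. Both $s_\tau$ and the homes can be computed by minimum cuts in the networks of Step 1.

If pairwise disjoint tight sets $Z_1,\dots,Z_m$ all meet a home $T$, then

$$\sum_j\big(\tfrac12-\mathrm{in}_\tau(Z_j)\big)\le\tfrac12.\tag{4}$$

To see this, apply submodularity to $T\cup Z_1\cup\dots\cup Z_{j-1}$ and $Z_j$, and sum over $j$. This gives $\sum_j\mathrm{in}_\tau(Z_j\cap T)\le\mathrm{in}_\tau(T)+\sum_j\mathrm{in}_\tau(Z_j)$. Hence the left side of (4) is at most

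$$\mathrm{in}_\tau(T)+\sum_j\big(\tfrac12-\mathrm{in}_\tau(Z_j\cap T)\big)\le\mathrm{in}_\tau(T)+s_\tau(T)=\tfrac12.$$

Consider each triple $(\tau,u,\pi)$ such that $s_\tau(u)>0$ and the leg of $\pi$ is heavy and lies in the home of $u$. Choose an inclusion-minimal heavy subtree of that leg. We call it a *thread*, with scale $\tau$, the home of $u$, and weight $s_\tau(u)f_u(\pi)$. Threads have four properties.

- (T1) If a thread has at least two nodes, the expensive levels reaching it have mass below $2\varepsilon$. Indeed, a leaf and the rest of the thread are both light.
- (T2) The threads of scale $\tau$ with home $T$ weigh at most $s_\tau(T)=\frac12-\mathrm{in}_\tau(T)$.
- (T3) If $x_D>0$, the threads of one scale with connector $D$ weigh at most $x_D/2$. Indeed, they all have the home that contains $o(D)$.
- (T4) A $\tau$-deficient set $Z$ that is not thin contains threads of scale $\tau$ of total weight at least $1/32$.

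For (T4), take $u\in Z$ with $s_\tau(u)>0$ and home $T$. Since $\mathrm{in}_\tau(Z\cap T)<3/4$, (2) puts the leg inside $Z\cap T$ with probability at least $1/4$. As $Z$ is not thin, the leg is heavy and inside $Z\cap T$ with probability at least $1/8$. Finally, $s_\tau(Z)\ge1/4$.

**Step 4: counting traces.** Let $S$ be a multiset of non-idle levels, with copies regarded as distinct. The *trace* of a thread on $S$ is the set of members that reach it. A family of threads is *separated* if they are node-disjoint and no connector of one reaches another.

A separated family has $O(t^{2d+1})|S|$ distinct nonempty traces of size at most $t$. The argument is standard [2, 6]. For any $S'\subseteq S$, the two-element traces on $S'$ form a graph. This graph has a model, in which an edge receives its two ends together with the nodes and connectors of a thread having that trace. So it has at most $d|S'|$ edges. In particular, the traces have VC-dimension at most $2d+1$.

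For $t\ge2$, sample $S'$ at rate $1/t$. A pair contained in a trace of size at most $t$ becomes a two-element trace with probability at least $1/(3t^2)$. Thus there are at most $3dt|S|$ such pairs, and some member of $S$ is in at most $6dt$ of them. By the Sauer–Shelah lemma, this member lies in at most $(6dt+1)^{2d+1}$ traces of size at most $t$. Deleting it and those traces, and repeating, proves the bound.

We now extend the bound to all threads, across scales. Let $\sigma$ be a scale, and let all members of $S$ cost at least $\sigma$. For $A\subseteq S$, define

$$\mathrm{rent}_\sigma(A)=\sum_{\tau<\sigma}\tau\cdot(\text{weight of the threads of scale }\tau\text{ with trace }A).$$

We show that

$$\sum_{1\le|A|\le t}\min\{\sigma,\mathrm{rent}_\sigma(A)\}=O(k\,t^{2d+1})\,\sigma|S|.\tag{5}$$

One-node threads with distinct traces are separated, so their contribution satisfies (5). Consider only the other threads.

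Let $e$ have scale $\tau$ and home $T$. A thread $e'$ of scale $\tau'$ *threatens* $e$ if one of the following holds:

- (a) $\tau'\ge\tau$ and the home of $e'$ meets $T$.
- (b) A connector of $e'$ is the current level of a node in $\Gamma(T)$.
- (c) A connector of $e'$ has positive mass and, at scale $\tau$, either is cheap and enters $T$ or is expensive and reaches $e$.

Fix $\tau'$. By (T2), (4) and $\mathrm{in}_{\tau'}\ge\mathrm{in}_\tau$, the threads in (a) weigh at most $1/2$. By (T2), those in (b) weigh at most $(k-1)/2$. By (T1) and (T3), those in (c) weigh at most $(1/2+2\varepsilon)/2\le1/2$. So the threats to $e$ from one scale weigh at most $k$.

Two threads that do not threaten each other are separated. Their homes are disjoint by (a). A connector of one that reached the other would therefore enter the other's home, giving (b) or (c).

Multiply the weight of each thread of scale $\tau<\sigma$ by $\tau/\sigma$. Reduce these numbers to values $\nu(e)$ that total $\min\{1,\mathrm{rent}_\sigma(A)/\sigma\}$ on each trace $A$ with $1\le|A|\le t$, and zero on other traces. Since $\sum_{\tau'<\sigma}\tau'/\sigma\le1$, the threats to any thread have total $\nu$-value at most $k$.

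Select each thread independently with probability $\nu(e)/(2k+2)$. Discard a selected thread if another selected thread threatens it or has the same trace. This happens with conditional probability at most $1/2$. The remaining threads are separated and have distinct traces. Their expected number is at least $\sum_e\nu(e)/(4k+4)$, so the bound for separated families gives (5).

**Step 5: halving.** We adapt the halving scheme of [5, 21], adding the option of abandoning threads. Put $n_0=b$ and

$$n_i=\frac{2(1+2^{-i})}{1-2\delta_i}\,n_{i-1},\qquad\text{so that}\qquad b2^i\le n_i\le Cb2^i.$$

We construct multisets $S_h,\dots,S_0$, where $S_i$ has exactly $2^i$ copies of levels of each node. We maintain the following invariant: every thread that has not been abandoned is reached by at least $n_i$ members of $S_i$ that are expensive at its scale.

Let $2^h$ be the least power of two that is at least the number of levels. Put $\lfloor2^hx_D/\mu\rfloor$ copies of each $D$ into $S_h$, and pad with idle levels, as (P2) allows. Every thread is heavy, so it is reached by at least $2^h\varepsilon/\mu-2^h\ge n_h$ expensive copies.

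To pass from $S_i$ to $S_{i-1}$, sort the copies of each node by level and split them into consecutive pairs. Keep one copy from each pair, uniformly and independently. Call $A\subseteq S_i$ *bad* if fewer than

$$|A|/2-\delta_i\max\{|A|,n_i\}$$

of its members are kept.

For each scale $\sigma\ge2$, let $S_i^{\sigma}$ consist of the copies of cost at least $\sigma$. Treat every bad set $A$ that is the trace on $S_i^\sigma$ of a thread of scale below $\sigma$, as follows.

- If $\mathrm{rent}_\sigma(A)<\sigma$, abandon all threads of scale below $\sigma$ with that trace.
- Otherwise, *force* each member $D$ of $A$ of cost exactly $\sigma$. This means replacing by $D$ every kept copy of $o(D)$ that is lower than $D$.

We verify the invariant for a thread of scale $\tau$ that has not been abandoned. Let $A_\sigma$ be its trace on $S_i^\sigma$, and put $A=A_{2\tau}$, so that $|A|\ge n_i$. Let $A'=A_\sigma$ for the least $\sigma>\tau$ whose trace is not bad. It exists because the empty set is not bad. Every member of $A\setminus A'$ has been forced.

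Let $f$ be the number of owners of members of $A\setminus A'$. Let $z$ be the number of expensive copies in $S_{i-1}$ that reach the thread. Each of the $f$ owners contributes $2^{i-1}$ to $z$, so $f/2\le2^{-i}z$.

Suppose that such an owner has $a$ copies in $A'$ and $a'$ copies in $A\setminus A'$. The former are its $a$ highest copies, so at most $(a+1)/2$ of them were kept. Since $a+a'\le2^i$, its contribution is at least the number of these kept copies plus $(a'-1)/2$. Forcing never reduces the contribution of any other owner. Therefore

$$z\ \ge\ \frac{|A'|}2-\delta_i|A|+\frac{|A\setminus A'|}2-\frac f2\ \ge\ \Big(\frac12-\delta_i\Big)n_i-2^{-i}z,$$

and $z\ge n_{i-1}$.

To bound the cost, let $W_i$ be the sum of scale times weight over the threads abandoned by the time $S_i$ is formed. Put $\Phi_i=2^{-i}c(S_i)+W_i$. Then $\Phi_h\le c(x)/\mu$. The random choice preserves $\Phi$ in expectation, and treating a bad trace $A$ adds at most $|A|\min\{\sigma,\mathrm{rent}_\sigma(A)\}$.

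Let $|A|=t$ and $M=\max\{t,n_i\}\ge b2^i$. Only pairs with exactly one member in $A$ affect whether $A$ is bad. By Hoeffding's inequality and $b\ge16\ln2k$,

$$\Pr[A\text{ is bad}]\le e^{-2\delta_i^2M}\le e^{-\sqrt{bM}/8}\le e^{-b/16}e^{-\sqrt M/16}\le \frac1k\,e^{-\sqrt M/16}.$$

Now use (5) and $\sum_\sigma\sigma|S_i^\sigma|\le2c(S_i)$. Given $S_i$, the expected increase of $\Phi$ is at most

$$O(c(S_i))\sum_{t\ge1}t^{2d+2}e^{-\sqrt{\max\{t,2^i\}}/16}=O\big(2^ie^{-2^{i/2}/32}\big)\,\Phi_i.$$

These coefficients have a bounded sum over $i$. Hence $\mathbb E[c(S_0)+W_0]=O(b)c(x)$.

The step *Sample* buys $S_0$, which has one level per node. Consider pairwise disjoint $\tau$-deficient sets that are still tight. By (3), $O(k)x^{>\tau}$ of them are thin.

Suppose that one of the others, $Z$, contains a thread of scale $\tau$ that was not abandoned. Then expensive levels of $S_0$ with $b$ distinct owners reach $Z$. These owners have positive mass and lie in $Z^+$. By (P3), one of them lies in $Z$. So such sets are no more numerous than the expensive levels of $S_0$.

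By (T4), each remaining set contains abandoned threads of scale $\tau$ of weight at least $1/32$. Multiplying the three counts by $\tau$ and summing gives

$$\Lambda\le O(k)c(x)+c(S_0)+32W_0.$$

This proves the first claim.

**Step 6: connecting.** We use the primal-dual method for rooted connectivity augmentation [9]. A *link* is a pair $(D,v)$ with $x_D>0$ and $v\in R(D)\setminus\{r,o(D)\}$. It costs $c(D)$ and adds the single arc from $o(D)$ to $v$. It *covers* a tight set $Z$ if $v\in Z$ and $o(D)\notin Z^+$. Here $Z^+$ refers to the digraph at the start of this step.

The minimal tight sets of the current digraph are called *active*. They are pairwise disjoint. Start with $y=0$. While there is an active set $Z$, *raise* it: increase $y_Z$ until some link covering $Z$ has cost equal to the sum of $y$ over the sets that it covers, and add that link. By (P1) and (P3), a covering link exists. A tight set that meets an active set contains it, so the raised sets form a laminar family $\mathcal L$.

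When no tight set remains, scan the links in reverse order. Delete each link whose removal creates no tight set.

Every $Z\in\mathcal L$ is covered by at most one surviving link. Suppose that both $e$ and $e'$ cover it. Let $Y$ and $Y'$ be tight sets that prevented the deletion of $e$ and $e'$, respectively. Both were tight when $Z$ was raised, and both meet $Z$, so both contain $Z$. In the final digraph without $e$ and $e'$, the set $Y\cup Y'$ is tight. Hence one of the two links, say $e$, covers it. Then $e$ covers $Y'$, although $Y'$ was tight with $e$ present. This is a contradiction.

Thus buying the levels of the surviving links costs at most $y(\mathcal L)=\sum_{Z\in\mathcal L}y_Z$.

**Step 7: charging the dual.** Let $\theta(Z)$ be the least scale $\tau$ with $\mathrm{in}_\tau(Z)\ge1/8$. Let $g'(\tau)$ be the largest number of pairwise disjoint sets $Z\in\mathcal L$ with $\theta(Z)>\tau$. Since $g'\le g$, the second claim follows from

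$$y(\mathcal L)\le32c(x)+16\sum_\tau\tau g'(\tau).\tag{6}$$

Let $\varphi(Z)$ be the maximum of $\theta$ over the members of $\mathcal L$ contained in $Z$. In the forest of $\mathcal L$, join each nonleaf to one child with the largest $\varphi$. This partitions $\mathcal L$ into chains. For a chain $P$, let $\varphi(P)$ be the value at its top.

A chain with $\varphi(P)>\tau$ contains a minimal member of $\{Z:\varphi(Z)>\tau\}$. These minimal members are disjoint and have $\theta>\tau$. So at most $g'(\tau)$ chains have $\varphi(P)>\tau$, and

$$\sum_P\varphi(P)\le2\sum_\tau\tau g'(\tau).\tag{7}$$

For each chain $Q$, mark the following sets.

- Mark $Z\in Q$ if the members of $Q$ containing $Z$ have total $y$-value at most $2\varphi(Q)$.
- Suppose that the top of $Q$ has a parent $Y$, in a chain $P$. Mark $Z\in P$ with $Z\subsetneq Y$ if the members $X\in P$ with $Z\subseteq X\subsetneq Y$ have total value at most $2\varphi(Q)$.

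The marked sets have total value at most $4\sum_Q\varphi(Q)$.

Call a pair $(P,D)$ *charged* if $x_D>0$ and $D$ enters an unmarked set $Z\in P$ with $c(D)\le\theta(Z)$. Let $y_D(P)$ be the total value of the members of $P$ that $D$ enters. By the definition of $\theta$, the unmarked sets have total value at most

$$8\sum_{(P,D)\text{ charged}}x_D\,y_D(P).$$

Let $y'_D(P)$ be the total value of the sets $Z\in P$ with $o(D)\in\Gamma(Z)$. A single link of $D$ covers all the other members of $P$ that $D$ enters. Hence $y_D(P)\le c(D)+y'_D(P)$. By (P3), the charged pairs with $y'_D(P)\ge c(D)$ contribute at most $2\sum_{P,D} x_Dy'_D(P)\le y(\mathcal L)/16$ to the sum.

Every other charged pair has $y_D(P)\le2c(D)\le2\varphi(P)$. We show that $D$ then determines $P$. Let $Z\in P$ be an unmarked set that $D$ enters. By the first marking rule, $D$ does not enter every member of $P$ containing $Z$. So some member of $P$ contains $o(D)$. Let $Y$ be the smallest one.

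Suppose that a child of $Y$ contains $o(D)$. This child is the top of another chain $Q$. The level $D$ enters every $X\in P$ with $Z\subseteq X\subsetneq Y$, so the second marking rule gives $c(D)>\varphi(Q)$. All chains below $Q$ have $\varphi$ at most $\varphi(Q)$. Thus, whether or not such a child exists, $P$ is the first chain with $\varphi\ge c(D)$ met when ascending through the sets that contain $o(D)$.

These pairs therefore contribute at most $2c(x)$ to the sum. Altogether,

$$y(\mathcal L)\le4\sum_P\varphi(P)+16c(x)+\tfrac12y(\mathcal L).$$

Together with (7), this gives (6) and completes the proof. □

We turn to the networks to which the theorem applies.

**Proposition 2.2** *Disk instances are 3-sparse. Moreover, for every graph $H$ there is a $d$ such that an instance is $d$-sparse whenever its incidence graph does not have $H$ as an induced minor.*

*Proof* In a disk instance, draw each incidence $Dv$ as the segment from $o(D)$ to $v$. Put $\psi_D(z)=\|o(D)-z\|-\mathrm{rad}(D)$. Suppose that $v\in R(D)\setminus R(D')$ and $v'\in R(D')\setminus R(D)$. For every point $z$ on the segment of $Dv$,

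$$\psi_D(z)=\psi_D(v)-\|z-v\|<\psi_{D'}(v)-\|z-v\|\le\psi_{D'}(z).$$

The opposite strict inequality holds on the segment of $D'v'$, so the segments are disjoint. A model of $F$ therefore gives a drawing in which edges with no common end are disjoint. This remains true after a small perturbation into general position. By the Hanani–Tutte theorem [20], such a graph is planar, so it has at most $3|V(F)|$ edges.

The second part follows an argument of [16]. By adding a universal vertex, assume that $H$ has no isolated vertex. Mader [17] proved that graphs of sufficiently large average degree contain a subdivision of any fixed graph. So if $F$ has more than $d|V(F)|$ edges, for suitable $d$, it contains a subdivision of $H$ in which each edge is subdivided at least twice.

Suppose that $F$ has a model. For $v\in V(H)$, let $X_v$ be the union of the subgraphs assigned to the edges of the subdivision at $v$. These sets are connected, disjoint and pairwise nonadjacent. For each edge $vw$ of $H$, take a shortest $X_v$–$X_w$ path within the subgraphs assigned to the inner edges of its subdivision. Add the interior of this path to $X_v$. Contracting the resulting sets and deleting all other vertices produces $H$. □

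An assignment is *strongly $k$-connected* if its digraph has $k$ internally disjoint paths between every ordered pair of nodes. In *maximum-life scheduling*, each node has a battery, which level $D$ drains at rate $c(D)$. The goal is to run a sequence of feasible assignments for the longest total time.

**Corollary 2.3** *On $d$-sparse instances, and in particular on disk instances, min-power strong $k$-connectivity has a randomized polynomial-time algorithm with expected ratio $O(k^2\log2k)$. With high probability, maximum-life scheduling can be approximated within $O(k\log2k)$ for rooted $k$-connectivity, and within $O(k^2\log2k)$ for strong $k$-connectivity.*

*Proof* Choose any $k$ roots. For each root, Theorem 2.1 supplies $k$ disjoint paths to every node.

For paths toward the root, price each possible arc $uv$ at the cheapest level of $u$ that reaches $v$. Compute a subgraph of minimum total price with $k$ internally disjoint paths from every node to the root [10]. We show that its price, and hence its power, is at most $k$ times the optimum.

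Take an arc-minimal such subgraph of the optimal solution, and reverse its arcs. Every arc $uv$ enters a set with $\kappa=k$, so $u$ is outside the smallest such set containing $v$. Hence $v$ has at most $k$ incoming arcs. Before reversal, each node therefore pays for at most $k$ arcs.

After the deletion of fewer than $k$ nodes, some root survives, and every surviving node has paths to and from it. So the union of these solutions is strongly $k$-connected.

For scheduling, we use the reduction of [3] to fractional packing [13]. It loses a factor arbitrarily close to 1. It calls a min-power algorithm polynomially many times, with each node's costs multiplied by a price. These prices do not change the incidence graph. Repeating each call and keeping the best answer makes all calls succeed with high probability. □

It matters that links are directed. The spanning tree problem of [22] requires both ends of a link to reach each other, and it contains Set Cover even in the plane.

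To see this, take sets $E_1,\dots,E_m$ covering $\{1,\dots,q\}$. Place hubs $h_1,\dots,h_m$ at distinct rational points of the unit circle, within distance $1/2$ of each other. A hub has range $1/2$ for free and any larger range at cost 1. For each $j\in E_i$, place a node at $(1+3^j)h_i$, with range $3^j$ for free and any larger range at cost $m+1$. At its free range, this node can be linked only to $h_i$ and to the other nodes of element $j$, unless another such node pays $m+1$. So solutions of cost at most $m$ correspond to set covers, and an $o(\log n)$-approximation would imply $\mathrm P=\mathrm{NP}$ [7].

## 3 Fixed power

This section treats nodes that can only be switched on or off. The factor $k$ then improves to $\log 2k$. As in Theorem 3.1 of [22], a large initial quantity enters the ratio only through its logarithm. Here that quantity is $\Lambda/c(x)$, and the proof reveals a random sample in order of cost.

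**Theorem 3.1** *Fix $d$. On $d$-sparse instances in which every node has one non-idle level, Min-Power Rooted $k$-Connectivity has a randomized polynomial-time algorithm that always returns a feasible assignment, of expected cost $O(\log^2 2k)\cdot opt$.*

*Proof* We keep the notation of Theorem 2.1. A node of $\Gamma(Z)$ is already switched on. So after the step *Round*, no such node owns any mass, and this remains true as long as $Z$ stays tight. Thus (P3) holds for every $b\ge1$, and buying any level of positive mass that enters a tight set destroys its tightness.

Take $b=\lceil16\ln2k\rceil$. By the first claim, the steps *Round* and *Sample* have expected cost $O(\log2k)c(x)$ and leave $\mathbb E[\Lambda]=O(k)c(x)$. Condition on their outcome, and let $g$ and $\Lambda$ refer to this moment.

Let $\alpha$ be the power of two in $[2k,4k)$, and put $\lambda=16\ln\alpha$. Let $\theta'(Z)$ be the least scale $\tau$ with $\mathrm{in}_\tau(Z)\ge1/4$, so that $\theta'(Z)\ge\theta(Z)$. Sample each level independently with probability $\min\{1,\lambda x_D\}$.

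We run the step *Connect* in stages $\tau=1,2,4,\dots$, up to the largest cost. Some active sets will be *frozen*, and a frozen set is never raised. Stage $\tau$ has three parts.

1. Buy the sampled levels of cost $\tau$.
2. For each frozen set $Z$ that is still tight and has $\theta'(Z)=\tau$, buy a level of positive mass and cost at most $\tau$ that enters $Z$.
3. While some active set $Z$ is not frozen, freeze it if $\theta(Z)>\tau$ and $\theta'(Z)<\alpha\theta(Z)$. Otherwise, raise it.

No tight set remains after the last stage. Delete links in reverse order as before, keeping all levels bought in parts 1 and 2. The arguments of Steps 6 and 7 apply unchanged, so (6) bounds the cost of the surviving links.

Record a payment of $\tau$ for each level bought in parts 1 and 2 of stage $\tau$, and let $\Pi$ be the total payment. We claim that

$$\mathbb E[\Pi]\le\lambda c(x)+\frac{2\Lambda}\alpha\qquad\text{and}\qquad\sum_\sigma\sigma g'(\sigma)\le\Pi+\frac\Lambda\alpha.$$

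For the first inequality, part 1 contributes at most $\lambda c(x)$ in expectation. A set $Z$ served in part 2 is frozen and active at the end of stage $\tau=\theta(Z)/2$. For a given $\tau$, such sets are disjoint and $\tau$-deficient, so there are at most $g(\tau)$ of them. They are determined by the samples of cost at most $\tau$.

For each of these sets, the entering levels with cost in $(\tau,\theta'(Z)]$ have mass at least $1/8$. The conditional probability that none is sampled is at most $e^{-\lambda/8}=\alpha^{-2}$. Only in that event is a payment made for $Z$, and the payment is $\theta'(Z)<2\alpha\tau$. So part 2 contributes at most $\sum_\tau 2\alpha\tau g(\tau)/\alpha^2=2\Lambda/\alpha$.

For the second inequality, consider pairwise disjoint raised sets $Z$ with $\theta(Z)>\sigma$. Those with $\theta'(Z)\ge\alpha\theta(Z)$ are $\alpha\sigma$-deficient, so there are at most $g(\alpha\sigma)$ of them.

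Any other set $Z$ was raised in a stage $\tau\ge\theta(Z)>\sigma$. At the end of the previous stage, $Z$ contained an active set $Y$. This set was frozen, so $Y\ne Z$. While $Y$ is tight it stays active, and links added for other active sets do not enter it. Hence $Y$ lost its tightness through a level $D$ bought in part 1 or 2 of stage $\tau$.

Since $D$ reaches $Z$ and $Z$ stayed tight, we have $o(D)\in Z^+$. Since $x_D>0$, it follows that $o(D)\in Z$. Thus disjoint sets of this kind correspond to distinct payments larger than $\sigma$. Multiplying the two counts by $\sigma$ and summing proves the second inequality.

By (6), the modified step costs at most $17\Pi+32c(x)+16\Lambda/\alpha$. Its overall expectation is $O(\log2k)c(x)$. Summing over $\ell$, with $c(x)\le c(x^*)/(k-\ell)$, proves the theorem. □

A *$k$-connected $k$-dominating set* induces a $k$-connected subgraph and contains at least $k$ neighbors of every vertex outside it.

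**Corollary 3.2** *For $k\ge2$, the minimum-weight $k$-connected $k$-dominating set problem in intersection graphs of disks with arbitrary radii has a randomized polynomial-time algorithm with expected ratio $O(k\log^2 2k)$.*

*Proof* Give each vertex one non-idle level, which costs its weight and reaches its closed neighborhood. This is a disk instance, with both radii of a node equal to the radius of its disk. Apply Theorem 3.1 with each of the $k$ lightest vertices as root. Adding vertices with at least $k$ neighbors in a $k$-connected graph preserves $k$-connectivity. Hence the optimal set together with the root is feasible for each call. The roots together weigh at most the optimum.

Return the roots and all vertices that were switched on. The $k$ disjoint paths between two roots show that this set has more than $k$ vertices. The paths to an outside vertex give it $k$ neighbors in the set. After the deletion of fewer than $k$ vertices, every remaining member is connected to a surviving root. □

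The constants in our bounds are very large, and we have not shown that the dependence on $k$ is optimal. In particular, we do not know whether disk instances with fixed power admit a ratio independent of both $n$ and $k$.

## References

1. Bansal, N., Pruhs, K.: Weighted geometric set multi-cover via quasi-uniform sampling. In: Proc. ESA (2012)
2. Buzaglo, S., Pinchasi, R., Rote, G.: Topological hypergraphs. In: Thirty Essays on Geometric Graph Theory. Springer, New York (2013)
3. Calinescu, G., Kapoor, S., Olshevsky, A., Zelikovsky, A.: Network lifetime and power assignment in ad hoc wireless networks. In: Proc. ESA, LNCS 2832, pp. 114–126 (2003)
4. Chan, C.-H., Laekhanukit, B., Wei, H.-T., Zhang, Y.: Polylogarithmic approximation algorithm for $k$-connected directed Steiner tree on quasi-bipartite graphs. arXiv:1911.09150
5. Chan, T.M., Grant, E., Könemann, J., Sharpe, M.: Weighted capacitated, priority, and geometric set cover via improved quasi-uniform sampling. In: Proc. SODA (2012)
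6. Clarkson, K.L., Shor, P.W.: Applications of random sampling in computational geometry, II. Discrete Comput. Geom. **4**, 387–421 (1989)
7. Dinur, I., Steurer, D.: Analytical approach to parallel repetition. In: Proc. STOC (2014)
8. Frank, A.: Augmenting graphs to meet edge-connectivity requirements. SIAM J. Discrete Math. **5**, 25–53 (1992)
9. Frank, A.: Increasing the rooted-connectivity of a digraph by one. Math. Program. **84**, 565–576 (1999)
10. Frank, A., Tardos, É.: An application of submodular flows. Linear Algebra Appl. **114/115**, 329–348 (1989)
11. Friggstad, Z., Mousavi, R.: A constant-factor approximation for quasi-bipartite directed Steiner tree on minor-free graphs. arXiv:2111.02572
12. Fukunaga, T.: Constant-approximation algorithms for highly connected multi-dominating sets in unit disk graphs. arXiv:1511.09156
13. Garg, N., Könemann, J.: Faster and simpler algorithms for multicommodity flow and other fractional packing problems. SIAM J. Comput. **37**, 630–652 (2007)
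14. Goemans, M.X., Goldberg, A.V., Plotkin, S., Shmoys, D.B., Tardos, É., Williamson, D.P.: Improved approximation algorithms for network design problems. In: Proc. SODA (1994)
15. Jia, X., Kim, D., Makki, S., Wan, P.-J., Yi, C.-W.: Power assignment for $k$-connectivity in wireless ad hoc networks. In: Proc. IEEE INFOCOM (2005)
16. Korhonen, T., Lokshtanov, D.: Induced-minor-free graphs: separator theorem, subexponential algorithms, and improved hardness of recognition. arXiv:2308.04795
17. Mader, W.: Homomorphieeigenschaften und mittlere Kantendichte von Graphen. Math. Ann. **174**, 265–268 (1967)
18. Nutov, Z.: Approximating minimum power covers of intersecting families and directed edge-connectivity problems. Theor. Comput. Sci. **411**, 2502–2512 (2010)
19. Shi, Y., Zhang, Z., Du, D.-Z.: Approximation algorithm for minimum weight $(k,m)$-CDS problem in unit disk graph. arXiv:1508.05515
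20. Tutte, W.T.: Toward a theory of crossing numbers. J. Comb. Theory **8**, 45–53 (1970)
21. Varadarajan, K.: Weighted geometric set cover via quasi-uniform sampling. In: Proc. STOC (2010)
22. Wan, P.-J., Du, D.-Z., Pardalos, P., Wu, W.: Greedy approximations for minimum submodular cover with submodular cost. Comput. Optim. Appl. **45**, 463–474 (2010)
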